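# The Statistical Price of Likelihood-Free Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian Likelihood-Free Inference (LFI) replaces the log-likelihood with a proper Scoring Rule (SR) that has an unbiased simulation-based estimator. We study what this requirement costs, over all SRs that can be estimated from a fixed number $m\ge2$ of simulations. Consider data in $\mathbb R^d$, a fixed $k\ge2$, and the range $m^2\log m\le d^{\lfloor k/2\rfloor}$.

We show that the optimal worst-case sample complexity of separating distributions with different $k$-dimensional marginals, measured by error exponents, has order $d^k/m^2$. For the likelihood it is dimension-free. The lower bound holds for every such SR and every learning rate. We then restrict to distributions with means $O(\sqrt d)$ that satisfy Talagrand's transport inequality, and to posteriors that do not overstate evidence. For large $d$, order $d^{k-1}/m^2$ observations are then necessary and sufficient to detect a small fixed difference in $k$-th cumulants.

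Both orders are attained by a new bounded, strictly proper SR built from the spectrum of a kernel covariance operator. In these worst-case senses it improves on every kernel score, including the energy score, by a factor of order $m^2$. A variant with a uniformly bounded estimator gains a factor of order $m$.

## 1 Introduction

Suppose that a model $P_\theta$ on $\mathbb R^d$ can be simulated, while its density cannot be evaluated. Following Bissiri et al. (2016) and Chérief-Abdellatif and Alquier (2020), Pacchiardi, Khoo and Dutta (2021) update a prior $\pi$ with a proper scoring rule $S$ and a learning rate $w>0$:

$$\pi_S(\theta\mid \mathbf y_n)\propto\pi(\theta)\exp\Big\{-w\sum_{i=1}^nS(P_\theta,y_i)\Big\}.\tag{1}$$

They require $S$ to have an unbiased estimator based on simulations, which makes stochastic-gradient sampling possible. They choose the energy and kernel scores, for which two simulations suffice. These scores are strictly proper, so they eventually detect any difference between two distributions.

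In high dimension, however, they respond weakly to dependence between coordinates (Scheuerer and Hamill, 2015; Yan and Zhang, 2023). Is this a defect of these particular scores, or is it forced by unbiased estimability? Can more simulations buy a better *posterior*, beyond a less noisy estimate of the same one?

We show that a loss is forced, and that $m$ simulations reduce it by a factor of order exactly $m^2$. For fixed $k\ge2$, large $d$ and $m^2\log m\le d^{\lfloor k/2\rfloor}$, the worst-case sample complexities defined in Sec. 4 are as follows.

| Task | Likelihood | Any kernel score | Best SR using $m$ simulations |
|---|---|---|---|
| $k$-dimensional marginals; all distributions; any $w$ | $O(1)$ | $\gtrsim d^k$ | $\asymp d^k/m^2$ |
| $k$-th cumulants; stable distributions; honest posteriors | $O(1)$ | $\gtrsim d^{k-1}$ | $\asymp d^{k-1}/m^2$ |

Stable distributions include Lipschitz images of Gaussian noise with means $O(\sqrt d)$. A posterior is honest if it gives misleading odds of $1/\alpha$ with probability at most $\alpha$, as the standard posterior does.

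The upper bounds come from a new family of *spectral scores*. Their posterior has an explicit learning rate, gives finite-sample confidence sets in well-specified models, and tolerates adversarial contamination. For instance, with $m\asymp\sqrt d$ it detects a fixed change in the covariance matrix of a stable distribution from $O(\log d)$ observations. Every honest kernel score posterior needs order $d$ observations in the worst case.

The lower bounds concern an SR chosen before the pair of competing distributions. They do not apply to an SR tailored to one small model. We do not determine the optimal orders for all larger $m$.

Sec. 2 defines the spectral scores and Sec. 3 studies their posterior. Sec. 4 states the optimality results. We review related work in Sec. 5 and conclude in Sec. 6. All proofs are in Appendix A.

### 1.1 Notation

Throughout, $d,m\ge2$. Observations $Y_i$ are i.i.d., simulations are denoted by $X_j$, and superscripts index coordinates. We write $\mathcal P$ for the set of all distributions on $\mathbb R^d$ and $\gamma=\mathcal N(0,I_d)$. The Wasserstein distance is $W_2$, and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

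The $k$-th cumulant tensor of $P$ is $\kappa_k(P)$, and tensors carry the Frobenius norm. Constants denoted by $C$ depend only on $k$ and on the constant $L$ introduced below.

## 2 Bayesian inference using spectral scoring rules

### 2.1 Background definitions

Let $S(Q,P)=\mathbb E_{Y\sim P}S(Q,Y)$ and $D(Q,P)=S(Q,P)-S(P,P)$. The SR is *proper* if $D\ge0$, and *strictly proper* if, in addition, $D(Q,P)=0$ only when $Q=P$.

**Definition 1.** An SR has *order* $m$ if, for some measurable $\hat S$,

$$S(P,y)=\mathbb E\,\hat S(X_1,\dots,X_m,y),\qquad X_j\overset{\text{iid}}\sim P.$$

We write $\mathcal S_m$ for the SRs of order $m$ such that $\hat S$ is integrable under $\gamma^{\otimes(m+1)}$ and $S$ is proper at least on the distributions with bounded density relative to $\gamma$.

No invariance or smoothness is assumed. The energy score, all bounded kernel scores and their sums over patches of coordinates belong to $\mathcal S_2$. Averaging their estimators over more simulations does not change this.

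We measure differences in $k$-way dependence by

$$\mathsf d_k(P,Q)=\max_{|I|=k}\operatorname{MMD}(P_I,Q_I).$$

Here $P_I$ is the marginal on the coordinates in $I$, and the maximum mean discrepancy uses the kernel $e^{-\|x-y\|^2/2}$ on $\mathbb R^k$.

Fix $L\ge9$. We call $P$ *stable*, and write $P\in\mathcal T_L$, if it satisfies the following condition.

**A1** $\ \|\mathbb E_PX\|^2\le Ld$, and $W_2^2(R,P)\le2L\,\mathrm{KL}(R\|P)$ for all $R\in\mathcal P$.

The second part is Talagrand's inequality. It holds for the law of $h(Z)$ whenever $Z$ is standard Gaussian and $h$ is $\sqrt L$-Lipschitz.

### 2.2 The spectral score

Let $\tau(x)$ be the Euclidean projection of $x/(3\sqrt{Ld})$ onto the unit ball, and set

$$K(x,y)=\frac12\prod_{i=1}^d\Big(1-\frac1d+\frac1de^{-(x^i-y^i)^2/2}\Big)+\frac12e^{\langle\tau(x),\tau(y)\rangle-1}.\tag2$$

Write $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a feature map $\varphi$ into a Hilbert space $\mathcal H$. Since $\|\varphi\|\le1$, the operator

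$$\Sigma_P=\mathbb E_P[\varphi(X)\otimes\varphi(X)]$$

is positive semidefinite with trace at most one.

Put $\ell=2\log m$. A *profile of resolution* $\epsilon\in(0,1]$ is a polynomial $q$ of degree at most $m-2$ such that, on $[0,1]$,

$$q(x)\ge\frac1{9(\epsilon+\ell x)},\qquad xq(x)\le4,\qquad\int_0^1q\le4.\tag3$$

**Definition 2.** Given a profile $q$, let $g''=q$ and $g(0)=g'(0)=0$. The *spectral score* is

$$S(P,y)=\operatorname{tr}\{\Sigma_Pg'(\Sigma_P)-g(\Sigma_P)\}-\langle\varphi(y),g'(\Sigma_P)\varphi(y)\rangle.\tag4$$

A constant $q$ gives a kernel score with kernel proportional to $K^2$. A profile of fine resolution gives extra weight to the small eigenvalues of $\Sigma_P$, which carry the information about dependence.

### 2.3 Estimating the spectral score for LFI

We use two profiles. Below, $\mathsf T_\nu$ is the Chebyshev polynomial of degree $\nu$.

- The *Chebyshev profile* has $\nu=\lfloor m/2\rfloor$, $\epsilon=\nu^{-2}$ and
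$$q=\epsilon q_0^2+\frac{q_0}{\ell},\qquad q_0(x)=\frac{1-\mathsf T_\nu(1-2x)/\mathsf T_\nu(1+2\epsilon)}{x+\epsilon}.$$
- The *geometric profile* has $\nu=m-1$, $\epsilon=\nu^{-1}$ and
$$q(x)=\nu(1-x)^{\nu-1}+\frac1\ell\sum_{j=1}^\nu(1-x)^{j-1}.$$

**Proposition 1.** *Both polynomials are profiles of the stated resolution. Every spectral score has order $m$ and satisfies $|S|\le4$. For the geometric profile there is an unbiased estimator with $|\hat S|\le8$. It can be computed from the Gram matrix of $X_1,\dots,X_m,y$ in $O(m^2)$ operations.*

**Remark 1 (Choice of profile).** The Chebyshev profile gives the optimal statistical order, but we make no claim that its estimator has small variance. The geometric profile has coarser resolution and a uniformly bounded estimator. Both estimators are Lipschitz functions of the simulations, so they can be used with automatic differentiation.

## 3 Concentration and robustness of the spectral score posterior

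For a profile of resolution $\epsilon$, define

$$r_k=\epsilon d^k+\ell d^{\lceil k/2\rceil}.$$

For the Chebyshev profile, $r_k\le11d^k/m^2$ whenever $m^2\log m\le d^{\lfloor k/2\rfloor}$. The score does not depend on $k$, so one score satisfies the following bounds for all $k$.

**Theorem 1.** *Every spectral score is strictly proper on $\mathcal P$. Its divergence has the following properties.*

1. *For all $P,Q$, we have $D(Q,P)\le72\min\{\mathsf h^2(P,Q),\,W_2^2(P,Q)/d\}$.*
2. *For all $P,Q$ and $1\le k\le d$, we have $\mathsf d_k(P,Q)^2\le1152\,r_kD(Q,P)$.*
3. *For $P,Q\in\mathcal T_L$ and $k\ge1$, we have $\|\kappa_k(P)-\kappa_k(Q)\|^2\le Cr_k\{D(Q,P)+e^{-d/2}\}$.*

The next result specifies the learning rate. The model and the prior are arbitrary, apart from measurability.

**Theorem 2.** *Let $S$ be a spectral score and $Y_i\sim P_0$. Assume either that $w\le1/36$, or that $P_0\in\mathcal T_L$ and $w\le d/(72L)$.*

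1. *For every $Q\in\mathcal P$,*
$$\mathbb E_{P_0}e^{-w\{S(Q,Y)-S(P_0,Y)\}}\le e^{-wD(Q,P_0)/2}.\tag5$$
2. *Let $\tilde{\mathbf Y}_n$ be obtained by replacing at most $\eta n$ observations arbitrarily. Then, for every distribution $\pi'$ on the parameter space,*
$$\mathbb E\int D(P_\theta,P_0)\,\pi_S(d\theta\mid\tilde{\mathbf Y}_n)\le2\int D(P_\theta,P_0)\,\pi'(d\theta)+\frac{2\,\mathrm{KL}(\pi'\|\pi)}{nw}+32\eta.$$
3. *Suppose $P_0=P_{\theta_0}$ and there is no contamination. With probability at least $1-\alpha$, the sets*
$$\Big\{\theta:\frac{d\pi_S(\cdot\mid\mathbf Y_n)}{d\pi}(\theta)\ge\alpha\Big\},$$
*with the density ratio given by (1), contain $\theta_0$ for all $n$ simultaneously.*

For example, suppose the prior gives mass at least $e^{-s}$ to $\{\theta:\mathsf h^2(P_\theta,P_0)\le1/n\}$. With $w=1/36$, the expected posterior mean of $\mathsf d_k(P_\theta,P_0)^2$ is at most a universal constant times $r_k\{(1+s)/n+\eta\}$.

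## 4 Comparison with all scoring rules of the same order

Consider a model with two elements, the true distribution $P$ and a rival $Q$, under a uniform prior. The posterior odds in favour of the rival are

$$O_n=\exp\Big\{-w\sum_{i=1}^nW(Y_i)\Big\},\qquad W=S(Q,\cdot)-S(P,\cdot).$$

### 4.1 Arbitrary learning rates

The event $\{O_n\ge1\}$ does not depend on $w>0$, even if $w$ is chosen from the data.

**Definition 3.** The *cost* $c_k(S,\mathcal Q)$ of $S$ on a class $\mathcal Q$ is the smallest $c\le\infty$ such that

$$P^n(O_n\ge1)\le\exp\{-n\,\mathsf d_k(P,Q)^2/c\}$$

for all $n$ and all $P,Q\in\mathcal Q$ at which $S$ is defined.

Thus $c\,\delta^{-2}\log(1/\alpha)$ observations suffice to rank a pair at distance $\delta$ correctly with probability $1-\alpha$. The log score has cost at most $4$. Indeed, its error probability is at most $(\int\sqrt{dP\,dQ})^n\le e^{-n\,\mathrm{TV}^2/2}$, and $\mathsf d_k^2\le2\,\mathrm{TV}^2$.

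**Theorem 3.** *There is a universal constant $\zeta>0$ such that, for $2\le k\le d$, every $S\in\mathcal S_m$ satisfies*

$$c_k(S,\mathcal P)\ge\frac{\zeta^k}{2(m+1)^2}\binom dk,\qquad c_k(S,\mathcal T_L)\ge\frac{\zeta^k}{(m+1)^4d}\binom dk.$$

*Every spectral score satisfies*

$$c_k(S,\mathcal P)\le10^5\,r_k,\qquad c_k(S,\mathcal T_L)\le2\cdot10^5\,L\,r_k/d.$$

*In particular, for fixed $k\ge2$ and $m^2\log m\le d^{\lfloor k/2\rfloor}$,*

$$\inf_{S\in\mathcal S_m}c_k(S,\mathcal P)\asymp\frac{d^k}{m^2}.$$

The lower bound has a simple source. The entropy of an SR of order $m$ is a polynomial in $P$ of degree at most $m+1$. By Markov's polynomial inequality, there is a distribution at which its curvature is close to maximal in only $O(m^2)$ of the $\binom dk$ interaction directions. Sampling noise in the most curved direction then masks most of the interactions.

### 4.2 Honest posteriors at a fixed separation

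The difficult pairs in Theorem 3 may be very close, so that theorem concerns the constant in the $n^{-1/2}$ rate. We now give a finite-sample result at a separation that does not shrink with $d$.

**Definition 4.** The pair $(S,w)$ is *honest* if $P^n(O_n\ge1/\alpha)\le\alpha$ for all $P,Q\in\mathcal T_L$, all $n$ and all $\alpha\in(0,1)$.

Fix $k\ge2$ and $0<\delta\le4^{-k-2}$. Let $N(S,w)$ be the smallest $n$ such that

$$\mathbb E_P\,\pi_S(Q\mid\mathbf Y_n)\le\tfrac14\quad\text{for all }P,Q\in\mathcal T_L\text{ with }\|\kappa_k(P)-\kappa_k(Q)\|\ge\delta.$$

**Theorem 4.**

1. *Let $d\ge10k$. If $S\in\mathcal S_m$ and $(S,w)$ is honest, then*
$$N(S,w)>\frac1{(m+1)^2d}\binom dk.$$
*If also $w|\hat S|\le d$, then $N(S,w)>\frac1{8md}\binom dk$.*
2. *Every spectral score with $w=d/(72L)$ is honest. If $m\le d^k$ and $d\ge d_0(k,L,\delta)$, it satisfies $N(S,w)\le Cr_k/(d\delta^2)$.*
3. *The standard posterior is honest and has $N\le C/\delta^2$.*

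For fixed $k,L,\delta$ and large $d$, the optimum over honest posteriors of order $m$ is therefore of order $d^{k-1}/m^2$ when $m^2\log m\le d^{\lfloor k/2\rfloor}$.

**Remark 2 (Bounded estimators).** The geometric profile with $w=d/(72L)$ satisfies $w|\hat S|\le d$. Among honest posteriors under that constraint, Theorem 4 gives the optimal order $d^{k-1}/m$ when $m\log m\le d^{\lfloor k/2\rfloor}$. Each of the two profiles is thus optimal in its own class.

## 5 Related approaches

Frongillo, Kimpara and Waggoner (2022) showed that, on finite spaces, the proper losses estimable from $m$ draws are those that are polynomials of degree at most $m$. This excludes the log score. Our lower bounds start from their observation and quantify its statistical consequences. Definition 3 is close to the sample-properness of Haghtalab, Musco and Waggoner (2019).

Ramdas et al. (2015) and Yan and Zhang (2023) showed that isotropic kernel tests lose power with dimension, and the latter identified which moments they detect at each sample size. Kunkel, Trabs and Gneiting (2026) study minimax estimation when the risk is the divergence of a given SR. Here the optimization is over the SR itself. Frazier et al. (2024) and Lu, Lee and Nicholls (2026) study how to sample (1) when its loss is estimated, whereas our results concern the exact target.

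The use of entropies of $\Sigma_P$ to compare distributions is taken from Bach (2022); see also Chazal, Korba and Bach (2024). Our divergence is a polynomial counterpart of Bach's kernel relative entropy.

Several other ingredients have precedents:

- Polynomial approximation at scale $m^{-2}$ is central to entropy estimation (Wu and Yang, 2016).
- Spectral regularization appears in online matrix prediction (Hazan, Kale and Shalev-Shwartz, 2012), and splitting a marginal into two halves appears in Dwork, Nikolov and Talwar (2015).
- Trace bounds on information are used for communication constraints by Barnes, Han and Özgür (2020). Our fixed-separation argument is in the spirit of partial colouring (Lovett and Meka, 2015).
- The passage from (5) to the rest of Theorem 2 is standard (Zhang, 2006; Grünwald and Mehta, 2020; Waudby-Smith and Ramdas, 2020).

## 6 Conclusion

Requiring an unbiased estimator from $m$ simulations has a worst-case statistical price that no choice of proper SR or learning rate removes. We found its order for $m^2\log m\le d^{\lfloor k/2\rfloor}$. Kernel scores cannot reduce this price by using more simulations. Spectral scores reduce it at the optimal rate.

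Several questions remain open. Our bounds stop matching beyond the stated range of $m$. On stable distributions without honesty, Theorem 3 determines the power of $d$ but leaves the gain between $m^2$ and $m^4$. Estimators that use an unbounded random number of simulations fall outside Definition 1. Finally, we have not optimized constants, analysed sampler mixing or run numerical experiments.

## A Proofs of theoretical results

We use three standard facts.

**F1** (Markov's inequality; Borwein and Erdélyi, 1995). If a polynomial $r$ of degree at most $j$ maps $[0,1]$ into $[0,M]$, then $|r'|\le j^2M$ on $[0,1]$.

**F2** (Holley and Stroock, 1987; Otto and Villani, 2000; Gozlan and Léonard, 2010). The transport inequality in A1 implies $\operatorname{Var}_Pf\le L\,\mathbb E_P\|\nabla f\|^2$. It also implies $P(f\ge\mathbb E_Pf+t)\le e^{-t^2/(2L)}$ for 1-Lipschitz $f$. It follows from a log-Sobolev inequality with constant $L$, normalized so that $\gamma$ has constant one. Log-Sobolev constants are preserved by products. They grow by a factor of at most three when the density is multiplied by a function with values in $[1/2,3/2]$.

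**F3** (Gibbs variational principle). For $R$-integrable $f$, we have $\mathbb E_Rf\le\mathrm{KL}(R\|P)+\log\mathbb E_Pe^f$. For bounded $f$, equality holds at $R\propto e^fP$.

### A.1 Proof of Proposition 1

*Chebyshev profile.* The numerator of $q_0$ vanishes at $-\epsilon$, so $q$ is a polynomial of degree at most $2\nu-2\le m-2$. Since $\mathsf T_\nu$ is convex on $[1,\infty)$ and $\mathsf T_\nu'(1)=\nu^2$, we have $\mathsf T_\nu(1+2\epsilon)\ge3$. Hence

$$\frac{2}{3(x+\epsilon)}\le q_0(x)\le\frac4{3(x+\epsilon)}\qquad\text{on }[0,1].$$

This gives $q\ge1/(9\epsilon)$ for $x\le\epsilon$ and $q\ge1/(3\ell x)$ for $x\ge\epsilon$. It also gives $xq\le4/9+4/3$. As $\log(1+\nu^2)\le\ell$, we obtain $\int q\le16/9+4/3$.

*Geometric profile.* For $x\le\epsilon$ the first term is at least $\nu/e$. For $x\ge\epsilon$ the second is at least $(1-e^{-1})/(\ell x)$. Also $xq\le2$, and $\int q=1+\ell^{-1}\sum_{j\le\nu}j^{-1}\le2$.

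*Estimators.* We have $0\le g'\le4$ and $0\le xg'-g\le4x$, so $|S|\le4$. The score is a linear combination of the following terms with $j\le m$:

$$\operatorname{tr}\Sigma_P^j=\mathbb E\,K(X_1,X_2)\cdots K(X_j,X_1),\qquad\langle\varphi(y),\Sigma_P^j\varphi(y)\rangle=\mathbb E\,K(y,X_1)\cdots K(X_j,y).$$

It therefore has order $m$.

The geometric profile is a positive combination, of total weight at most two, of the polynomials $j(1-x)^{j-1}$ with $j\le m-1$. For each of these,

$$g'(x)=1-(1-x)^j,\qquad xg'(x)-g(x)=x\Big\{\frac1{j+1}\sum_{i=0}^j(1-x)^i-(1-x)^j\Big\}.$$

In (4), replace $(I-\Sigma_P)^i$ by the contraction $\prod_{l\le i}\{I-\varphi(X_l)\otimes\varphi(X_l)\}$. Replace each $\operatorname{tr}(\Sigma_PM)$ by $\langle\varphi(X_m),M\varphi(X_m)\rangle$. By independence, the result is unbiased. Each component is bounded by four, so $|\hat S|\le8$. Applying the factors successively to $\varphi(y)$ and $\varphi(X_m)$ takes $O(m)$ operations per factor. ∎

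### A.2 Two inequalities for the spectral divergence

The feature map satisfies

$$\|\varphi(x)-\varphi(y)\|^2\le\|x-y\|^2/d.\tag6$$

For the product kernel in (2), this follows from $1-\prod_i(1-t_i)\le\sum_it_i$. For the second kernel, the feature map of $e^{\langle z,z'\rangle-1}$ has squared directional derivative $e^{\|z\|^2-1}(\|v\|^2+\langle z,v\rangle^2)\le2\|v\|^2$ on the unit ball, and $\tau$ is $(9Ld)^{-1/2}$-Lipschitz.

Let $(a_i,\mathbf a_i)$ and $(b_j,\mathbf b_j)$ be complete orthonormal eigensystems of $\Sigma_P$ and $\Sigma_Q$. From (4),

$$D(Q,P)=\operatorname{tr}\{g(\Sigma_P)-g(\Sigma_Q)-g'(\Sigma_Q)(\Sigma_P-\Sigma_Q)\}=\sum_{i,j}\langle\mathbf a_i,\mathbf b_j\rangle^2\operatorname{br}(a_i,b_j),\tag7$$

where $\operatorname{br}(a,b)=\int_b^a(a-x)q(x)\,dx\ge0$. The sums converge absolutely because both operators have finite trace. In particular, $S$ is proper.

**Lemma 1.** *Let $T$ be a Hilbert–Schmidt operator and $f(x)=\langle\varphi(x),T\varphi(x)\rangle$. Then*

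$$(\mathbb E_Pf-\mathbb E_Qf)^2\le18D(Q,P)\big\{\epsilon\|T\|_{\rm HS}^2+\ell\,\mathbb E_P\|T\varphi\|^2+\ell\,\mathbb E_Q\|T^*\varphi\|^2\big\}.$$

*Proof.* With $T_{ji}=\langle\mathbf b_j,T\mathbf a_i\rangle$,

$$\mathbb E_Pf-\mathbb E_Qf=\sum_{i,j}T_{ji}\langle\mathbf a_i,\mathbf b_j\rangle(a_i-b_j).$$

By (3), $(a-b)^2\le18\{\epsilon+\ell(a+b)\}\operatorname{br}(a,b)$. Apply Cauchy–Schwarz and (7), noting that $\sum a_iT_{ji}^2=\mathbb E_P\|T\varphi\|^2$ and $\sum b_jT_{ji}^2=\mathbb E_Q\|T^*\varphi\|^2$. ∎

**Lemma 2.** *For all $P,Q,R$, the function $W=S(Q,\cdot)-S(P,\cdot)$ satisfies*

$$\mathbb E_RW\ge\tfrac12D(Q,P)-36\min\{\mathsf h^2(P,R),\,W_2^2(P,R)/d\}.$$

*Proof.* Write $D=D(Q,P)=\mathbb E_PW$. Up to an additive constant, $W=\langle\varphi,A\varphi\rangle$, where $A=g'(\Sigma_P)-g'(\Sigma_Q)$ and $\|A\|_{\rm op}\le4$.

For $a,x\in[0,1]$ we have $a|g'(a)-g'(x)|\le8|a-x|$. If $x\ge a/2$, this holds because $q\le8/a$ between $a$ and $x$. Otherwise it holds because $\int q\le4$ and $a\le2|a-x|$. Consequently,

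$$a\{g'(a)-g'(b)\}^2=2a\int_b^a\{g'(a)-g'(x)\}q(x)\,dx\le16\operatorname{br}(a,b).$$

Summing as in (7) gives

$$\operatorname{tr}(\Sigma_PA^2)=\sum_{i,j}\langle\mathbf a_i,\mathbf b_j\rangle^2a_i\{g'(a_i)-g'(b_j)\}^2\le16D.$$

Let $\xi,\xi'$ be random elements of $\mathcal H$ with second-moment operators $\Sigma_P,\Sigma_R$, and put $s^2=\mathbb E\|\xi'-\xi\|^2$. Then

$$|\mathbb E_RW-D|=\big|\mathbb E\{2\langle A\xi,\xi'-\xi\rangle+\langle\xi'-\xi,A(\xi'-\xi)\rangle\}\big|\le8s\sqrt D+4s^2\le\tfrac12D+36s^2.$$

Applying $\varphi$ to a coupling of $P$ and $R$ and using (6) gives the Wasserstein bound. For the Hellinger bound, draw $Z$ from $\lambda=(P+R)/2$, and take $\xi=\sqrt{dP/d\lambda}(Z)\varphi(Z)$ and $\xi'=\sqrt{dR/d\lambda}(Z)\varphi(Z)$. ∎

### A.3 Proof of Theorem 1

**Part 1.** Take $R=Q$ in Lemma 2 and use $\mathbb E_QW\le0$.

**Part 2.** Expand the product in (2). For every set $I$ of coordinates, $\varphi$ has an orthogonal block $\sqrt{\omega_I}\,\phi_I$. Here $\phi_I$ is the unit-norm Gaussian feature map on those coordinates, and

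$$\omega_I=\tfrac12d^{-|I|}(1-1/d)^{d-|I|}\ge d^{-|I|}/8.$$

Split a set $I$ of size $k$ into parts $I_1,I_2$ of sizes $\lfloor k/2\rfloor,\lceil k/2\rceil$. A unit-norm function $f$ in the Gaussian reproducing kernel Hilbert space on $I$ has the form $\langle\phi_{I_1},B\phi_{I_2}\rangle$ with $\|B\|_{\rm HS}=1$.

Let $T$ act as $B/\sqrt{\omega_{I_1}\omega_{I_2}}$ from block $I_2$ to block $I_1$, and as zero elsewhere. Then $f=\langle\varphi,T\varphi\rangle$ and $\|T\|_{\rm HS}^2\le64d^k$. Both $\|T\varphi\|^2$ and $\|T^*\varphi\|^2$ are at most $8d^{\lceil k/2\rceil}$. Lemma 1 gives the claim. The case $k=d$ gives strict propriety, since the Gaussian MMD is a metric.

**Part 3.** Let $\Lambda_P$ be the cumulant generating function of $P$. Define the Appell tensors

$$\mathsf A_j^P(x)=\nabla_s^j\,e^{\langle s,x\rangle-\Lambda_P(s)}\big|_{s=0}.$$

For $j\ge1$ they have mean zero under $P$. For symmetric $B$, the gradient of $\langle B,\mathsf A_j^P\rangle$ is $j$ times the contraction of $B$ with $\mathsf A^P_{j-1}$. Iterating the variance inequality in F2 gives

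$$\mathbb E_P\langle B,\mathsf A_j^P\rangle^2\le L^j(j!)^2\|B\|^2.\tag8$$

For $j\ge1$ we have $\kappa_{j+1}(P)=\mathbb E_P[(X-\mathbb E_PX)\otimes\mathsf A_j^P(X)]$. Apply Cauchy–Schwarz and (8) to each coordinate of $X$. Together with the bound on the mean in A1, this shows that cumulant tensors of order at most $k$ have norm at most $C\sqrt d$ on $\mathcal T_L$.

Fix a symmetric tensor $B$ of order $k$ and norm one. Put $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, and view $B$ as a $d^a\times d^b$ matrix. We test against the polynomial

$$f(x)=\langle B,\mathsf A_a^Q(x)\otimes\mathsf A_b^P(x)\rangle.$$

By F2, the ball $\{\|x\|\le3\sqrt{Ld}\}$ has probability at least $1-e^{-d}$ under $P$ and under $Q$. On this ball, $x^{\otimes i}$ is a block of $\varphi(x)$ multiplied by a constant of size at most $Cd^{i/2}$. Each term of $\mathsf A_j^P(x)$ is, up to sign and a permutation of indices, $x^{\otimes i}$ times a product of cumulants of total order $j-i$. Hence $\mathsf A_j^P=M_j^P\varphi$ on the ball, for a linear map with $\|M_j^P\|_{\rm op}\le Cd^{j/2}$.

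Take $T=(M_a^Q)^*BM_b^P$. Then $\|T\|_{\rm HS}^2\le Cd^k$. Applying (8) to the rows and columns of $B$ gives

$$\mathbb E_P\|T\varphi\|^2\le Cd^a,\qquad\mathbb E_Q\|T^*\varphi\|^2\le Cd^b,$$

where the complement of the ball contributes at most $Cd^ke^{-d}\le C$.

The functions $f$ and $\langle\varphi,T\varphi\rangle$ agree on the ball and have second moments at most $Cd^k$ under both laws. Their expectations therefore differ by at most $Cd^{k/2}e^{-d/2}$. With $D'=D(Q,P)+e^{-d/2}$, Lemma 1 yields

$$(\mathbb E_Pf-\mathbb E_Qf)^2\le Cr_kD'.\tag9$$

Write $\Delta=\Lambda_P-\Lambda_Q$ and $\Delta_j=\kappa_j(P)-\kappa_j(Q)$. For $k=1,2$, direct calculation gives $\mathbb E_Pf-\mathbb E_Qf=\langle B,\Delta_k\rangle$, which proves these cases.

For $k\ge3$ we use induction. If $\|\Delta_1\|>1$, then $1\le Cr_1D'$, and so

$$\|\Delta_k\|^2\le Cd\le Cdr_1D'\le Cr_kD'.$$

Suppose instead that $\|\Delta_1\|\le1$. The difference $\mathbb E_Pf-\mathbb E_Qf$ is the pairing of $B$ with the derivative $\nabla_s^a\nabla_t^b$, at zero, of

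$$e^{\Lambda_Q(s+t)-\Lambda_Q(s)-\Lambda_Q(t)}\;e^{-\Delta(t)}\;\{e^{\Delta(s+t)}-1\}.$$

The first exponent has no linear term, and the last factor vanishes at zero. The derivative is thus $\Delta_k$ plus at most $C$ signed tensor products, each containing a factor $\Delta_j$ with $1\le j<k$.

The remaining factors in such a product have total order $k-j$. Each is either $\Delta_1$, or a tensor of order at least two and norm at most $C\sqrt d$. By the induction hypothesis, the product has squared norm at most

$$Cr_jD'\,d^{\lfloor(k-j)/2\rfloor}\le Cr_kD',$$

because $\lceil j/2\rceil+\lfloor(k-j)/2\rfloor\le\lceil k/2\rceil$. Combine this with (9) and maximize over $B$. ∎

### A.4 Proof of Theorem 2

We have $\mathsf h^2(P_0,R)\le\mathrm{KL}(R\|P_0)$. Under either hypothesis on $w$, Lemma 2 with $P=P_0$ therefore gives

$$-w\,\mathbb E_RW-\mathrm{KL}(R\|P_0)\le-wD(Q,P_0)/2$$

for every $R$. Now F3 gives (5).

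For part 2, let $D_\theta=D(P_\theta,P_0)$. Let $\bar W_\theta$ be the average of $S(P_\theta,\cdot)-S(P_0,\cdot)$ over the clean sample. By (5),

$$\mathbb E\int e^{nw(D_\theta/2-\bar W_\theta)}\,\pi(d\theta)\le1.$$

Write $\tilde\pi$ for the posterior from the contaminated sample. By F3 and Jensen's inequality,

$$\frac12\,\mathbb E\int D_\theta\,d\tilde\pi\le\mathbb E\Big\{\int\bar W_\theta\,d\tilde\pi+\frac{\mathrm{KL}(\tilde\pi\|\pi)}{nw}\Big\}.$$

Contamination changes each $\bar W_\theta$ by at most $8\eta$, and $\tilde\pi$ minimizes the contaminated version of the expression in braces. That expression is thus at most its value at $\pi'$ plus $16\eta$. Since $\mathbb E\bar W_\theta=D_\theta$, part 2 follows.

For part 3, the reciprocal of the density ratio at $\theta_0$ is $\int e^{-nw\bar W_\theta}\pi(d\theta)$. By (5), this is a nonnegative supermartingale starting at one. It exceeds $1/\alpha$ at some time with probability at most $\alpha$. ∎

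### A.5 Reduction of the lower bounds to a simplex

Let $\psi(x)=\frac12\sin x$. For a vector $\rho$ indexed by $\sigma\in\{-1,1\}^d$, define the signed measure

$$P_\rho(dx)=\sum_\sigma\rho(\sigma)\prod_{i=1}^d\{1+\sigma^i\psi(x^i)\}\,\gamma(dx).$$

It is a distribution when $\rho$ is in the probability simplex. Denote the vertices of the simplex by $e_\sigma$ and the uniform vector by $u$, so that $P_u=\gamma$.

By F2, $P_\rho$ is stable whenever $\rho$ is a product distribution, or lies between $1/2$ and $3/2$ times one. Indeed, its log-Sobolev constant is then at most nine, and each coordinate has mean at most $1/2$ in absolute value.

Fix $S\in\mathcal S_m$ and put $F(\rho)=-S(P_\rho,P_\rho)$. This is a polynomial of degree at most $m+1$. By propriety, the affine function $\rho'\mapsto-S(P_\rho,P_{\rho'})$ lies below $F$ on the simplex and touches it at $\rho$. So $F$ is convex there, and

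$$D(\rho,\rho'):=D(P_\rho,P_{\rho'})=F(\rho')-F(\rho)-\nabla F(\rho)\cdot(\rho'-\rho).$$

This identity holds for interior $\rho$ by tangency, and extends to the boundary by continuity.

For zero-sum $v$, write $H_\rho(v)=\nabla^2F(\rho)[v,v]\ge0$. Let $\chi_I(\sigma)=\prod_{i\in I}\sigma^i$. These functions form an orthonormal basis of $L^2(u)$. Set

$$p=\binom dk,\qquad\Gamma(\rho)=2^{-d}\sum_\sigma H_\rho(e_\sigma-\rho).$$

**Lemma 3.** *The following hold for all $\rho,\rho'$ in the simplex.*

1. *$H_\rho(\rho'-\rho)\le(m+1)^2D(\rho,\rho')$.*
2. *If $h_I$ is the orthogonal projection of $\chi_I$ onto a fixed space of mean-zero functions in $L^2(u)$, then $\sum_{|I|=k}H_\rho(h_Iu)\le\Gamma(\rho)$.*

*Proof.* Let $f(s)=F(\rho+s(\rho'-\rho))$. The polynomial $t\mapsto\int_0^t(1-s)f''(s)\,ds$ has degree at most $m+1$ and increases from $0$ to $D(\rho,\rho')$ on $[0,1]$. Apply F1 at $t=0$ to obtain part 1.

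For part 2, consider the positive semidefinite form

$$h\mapsto H_\rho\Big(2^{-d}\sum_\sigma h(\sigma)(e_\sigma-\rho)\Big)$$

on $L^2(u)$. Its trace is $\Gamma(\rho)$, and it equals $H_\rho(hu)$ when $h$ has mean zero. Compressing it to a subspace cannot increase its trace. ∎

### A.6 Proof of Theorem 3

For the upper bounds, (5) gives $P^n(O_n\ge1)\le e^{-nwD(Q,P)/2}$. Take $w=1/36$ or $w=d/(72L)$ and apply Theorem 1(2).

For the lower bounds, let

$$\zeta=\mathbb E\big[\psi(Z)\psi(Z')e^{-(Z-Z')^2/2}\big],$$

with $Z,Z'$ independent standard normals. It is positive because the Gaussian kernel is strictly positive definite on nonzero finite signed measures. For interior $\rho$ and zero-sum $z$, Cauchy–Schwarz gives

$$\mathcal I_\rho(z):=\int\Big(\frac{dP_z}{dP_\rho}\Big)^2dP_\rho\le\|z\|_\rho^2:=\sum_\sigma\frac{z(\sigma)^2}{\rho(\sigma)}.$$

We use a change of measure. If $\mathbb E_RW<0$, then $R^n(O_n\ge1)\to1$ by the law of large numbers. Data processing gives

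$$n\,\mathrm{KL}(R\|P)\ge-R^n(O_n\ge1)\log P^n(O_n\ge1)-\log2.$$

Hence, for any class $\mathcal Q$ containing $P$ and $Q$,

$$\mathbb E_RW<0\quad\Longrightarrow\quad c_k(S,\mathcal Q)\ge\frac{\mathsf d_k(P,Q)^2}{\mathrm{KL}(R\|P)}.\tag{10}$$

Suppose first that $F$ is affine on the simplex. Take $P=\gamma$ and $Q=P_{(1+\chi_I/2)u}$ with $|I|=k$. Both are stable, $\mathsf d_k(P,Q)>0$, and $\mathbb E_PW=0$. Either $W=0$ almost surely, or a slight tilt of $P$ towards $\{W<0\}$ gives $\mathbb E_RW<0$ with arbitrarily small KL divergence. Both costs are infinite in either case. From now on, $F$ is not affine.

**Lemma 4.** *Let $\rho$ be interior and let $z$ be zero-sum, with $H_\rho(z)>\Gamma(\rho)/p$. Then $c_k(S,\mathcal P)\ge\zeta^k/\mathcal I_\rho(z)$. If $\rho$ is a product distribution, the same bound holds for $c_k(S,\mathcal T_L)$.*

*Proof.* By Lemma 3(2), some $v=\chi_Iu$ with $|I|=k$ has $H_\rho(v)<H_\rho(z)$. For small $t>0$, put

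$$P=P_\rho,\qquad R=P_{\rho+tz},\qquad Q=P_{\rho+tz\pm tv}.$$

The $I$-marginal of $P_v$ has squared MMD norm $\zeta^k$. By the parallelogram law, one of the two signs gives $\mathsf d_k(P,Q)^2\ge t^2\zeta^k$. For either sign and small $t$,

$$\mathbb E_RW=D(Q,R)-D(P,R)=\tfrac12t^2\{H_\rho(v)-H_\rho(z)\}+O(t^3)<0.$$

Since $\mathrm{KL}(R\|P)\le t^2\mathcal I_\rho(z)$, the claim follows from (10). If $\rho$ is a product, then $P$ and $Q$ are stable for small $t$. ∎

**All distributions.** Let $M$ be the supremum of $H_\rho(z)/\|z\|_\rho^2$ over interior $\rho$ and nonzero zero-sum $z$. It is positive because $F$ is not affine. It is finite because the Hessian is bounded and $\|z\|_\rho\ge\|z\|$.

Fix an interior $\rho$ and a vertex $e_\sigma$. Let $\rho_s=(1-s)\rho+se_\sigma$ for $0<s<1$. Direct calculation gives

$$\|e_\sigma-\rho\|_{\rho_s}^2\le\frac1{1-s}+\frac1s=\frac1{s(1-s)}.$$

The polynomial $s(1-s)H_{\rho_s}(e_\sigma-\rho)$ therefore maps $[0,1]$ into $[0,M]$. Its degree is at most $m+1$, so F1 at $s=0$ gives $H_\rho(e_\sigma-\rho)\le(m+1)^2M$. Thus

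$$\Gamma(\rho)\le(m+1)^2M\qquad\text{for every interior }\rho.$$

Choose $\rho,z$ with $H_\rho(z)>M\|z\|_\rho^2/2$, and scale $z$ so that $\|z\|_\rho^2=2(m+1)^2/p$. Lemma 4 gives the first lower bound.

**Stable distributions.** Let $\rho_\mu$ be the product distribution with mean $\mu\in[-1,1]^d$. Set

$$M'=\max_{\mu,\ \|v\|=1}H_{\rho_\mu}(\partial_v\rho_\mu),$$

where $\partial_v$ is the derivative in $\mu$ along $v$.

Put $\mu_t=\mu+t(\sigma-\mu)$ and $y(t)=D(\rho_{\mu_t},e_\sigma)$. Then $y(1)=0$ and $\|\sigma-\mu\|\le2\sqrt d$. By Cauchy–Schwarz and Lemma 3(1),

$$|y'(t)|=\big|\nabla^2F(\rho_{\mu_t})[\partial_t\rho_{\mu_t},\,e_\sigma-\rho_{\mu_t}]\big|\le2(m+1)\sqrt{dM'\,y(t)}.$$

Integration gives $D(\rho_\mu,e_\sigma)\le(m+1)^2dM'$. In particular $M'>0$, since otherwise convexity would give $D(u,\cdot)=0$ and $F$ would be affine. A second use of Lemma 3(1) gives

$$\Gamma(\rho_\mu)\le(m+1)^4dM'.$$

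Choose an interior $\mu$ and a unit $v$ with $H_{\rho_\mu}(\partial_v\rho_\mu)>M'/2$. Independence of the coordinates gives

$$\mathcal I_{\rho_\mu}(\partial_v\rho_\mu)=\sum_i(v^i)^2\,\mathbb E\frac{\psi(Z)^2}{1+\mu^i\psi(Z)}\le\frac12.$$

Apply Lemma 4 with $z=\{2(m+1)^4d/p\}^{1/2}\,\partial_v\rho_\mu$. ∎

### A.7 Proof of Theorem 4

**Part 1.** Absorb $w$ into $S$. Subtract an affine function from $F$ so that $F=D(u,\cdot)\ge0$. This changes neither $D$ nor $H_\rho$.

*Step 1: honesty bounds the trace.* For $0<s<1$, honesty gives

$$(\mathbb E_Pe^{-sW})^n=\mathbb E_PO_n^s\le\frac1{1-s}.$$

Let $n\to\infty$, and then let $s\uparrow1$ using Fatou's lemma. For all stable $P,Q$ we obtain

$$\mathbb E_Pe^{-W}\le1.\tag{11}$$

Take $P=\gamma$ and $Q=R=P_{e_\sigma}$ in (11) and F3. This gives

$$F(e_\sigma)\le\mathrm{KL}(P_{e_\sigma}\|\gamma)\le d/4.$$

If $\rho\ge u/2$, Lemma 3(1) now gives

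$$\Gamma(\rho)\le2(m+1)^2\sum_\sigma\rho(\sigma)D(\rho,e_\sigma)=2(m+1)^2\Big\{\sum_\sigma\rho(\sigma)F(e_\sigma)-F(\rho)\Big\}\le\frac{(m+1)^2d}2.$$

If $|\hat S|\le d$, we also have $\Gamma(\rho)\le4md$. Indeed, for $v=e_\sigma-\rho$,

$$H_\rho(v)=-\partial_sS(P_{\rho+sv},P_v)\big|_{s=0}.$$

This is a sum of $m$ integrals of $\hat S$ against signed measures of total variation norm at most four. Let $\bar\Gamma$ denote whichever of the two bounds on $\Gamma(\rho)$ is being used.

*Step 2: a large perturbation with small divergence.* Norms in this step are those of $L^2(u)$. Let $V$ be the span of $\{\chi_I:|I|\ge k\}$, and let $\Pi$ project onto the span of $\{\chi_I:|I|=k\}$. Since $d\ge10k$, the codimension of $V$ is at most $p/8$.

Put $\beta=p/(2\bar\Gamma)$. Let $h$ maximize

$$J(h)=2\|\Pi h\|^2-\|h\|^2-\beta F((1+h)u)$$

over the compact set $\{h\in V:\|h\|_\infty\le1/2\}$. We claim that $E=\{\sigma:|h(\sigma)|=1/2\}$ has $u(E)>1/8$.

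Suppose otherwise. Let $U$ consist of the functions in $V$ that vanish on $E$. For $|I|=k$, let $h_I$ be the projection of $\chi_I$ onto $U$, and put

$$t_I=\|h_I\|^2=\langle h_I,\chi_I\rangle\le\|\Pi h_I\|.$$

The space $U$ has codimension at most $p/8$ among all functions vanishing on $E$. Projecting $\chi_I$ onto that larger space gives squared norm $1-u(E)$. By Bessel's inequality,

$$\sum_{|I|=k}t_I\ge p\{1-u(E)\}-p/8\ge3p/4.$$

Small perturbations of $h$ along $\pm h_I$ are feasible, so the second derivative of $J$ along $h_I$ is nonpositive. Sum over $I$ and use Lemma 3(2):

$$\sum_{|I|=k}(4t_I^2-2t_I)\le\beta\sum_{|I|=k}H_{(1+h)u}(h_Iu)\le\beta\bar\Gamma=p/2.$$

By Jensen's inequality the left side is at least $3p/4$. This contradiction proves the claim.

It follows that $\|h\|^2>1/32$. Since $J(h)\ge J(0)=0$, we obtain

$$\|\Pi h\|^2\ge\frac1{64},\qquad F((1+h)u)\le\frac{\|h\|^2}\beta\le\frac{\bar\Gamma}{2p}.\tag{12}$$

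*Step 3: the pair.* Take $P=\gamma$ and $Q=P_{(1+h/2)u}$, which are both stable. Let $\omega=\mathbb E[Z\psi(Z)]=\frac12e^{-1/2}>\frac14$. For nonempty $I$,

$$\mathbb E_Q\prod_{i\in I}X^i=\tfrac12\omega^{|I|}\langle h,\chi_I\rangle.$$

This vanishes for $|I|<k$. For $|I|=k$ it therefore equals the joint cumulant of those coordinates, which is zero under $P$. By (12),

$$\|\kappa_k(P)-\kappa_k(Q)\|\ge\omega^k/16\ge\delta.$$

The function $f(s)=F((1+sh)u)$ is convex and nonnegative, with $f(0)=0$. Hence

$$D(Q,P)=\tfrac12f'(\tfrac12)-f(\tfrac12)\le f(1)\le\frac{\bar\Gamma}{2p}.$$

*Step 4: the posterior does not separate the pair.* Let $n\le p/(2\bar\Gamma)$ and $G=\sum_{i\le n}W(Y_i)$. Then $\mathbb EG\le1/4$, and $\mathbb Ee^{-G}\le1$ by (11).

Since $e^{-x}-1+x\ge x_-^2/2$, we have $\mathbb EG_-^2\le1/2$. Thus $\mathbb EG_+\le1/4+2^{-1/2}<1$. Finally,

$$\mathbb E\,\pi_S(Q\mid\mathbf Y_n)=\mathbb E\frac1{1+e^G}\ge\frac12-\frac14\mathbb EG_+>\frac14.$$

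So $N(S,w)>p/(2\bar\Gamma)$. The two values of $\bar\Gamma$ give the two claims.

**Part 2.** By (5), $\mathbb E_PO_n\le e^{-nwD(Q,P)/2}\le1$, which implies honesty. For $m\le d^k$ and large $d$, the term $Cr_ke^{-d/2}$ in Theorem 1(3) is below $\delta^2/2$. Every pair separated by $\delta$ then has $D(Q,P)\ge\delta^2/(Cr_k)$. The claim follows from $\pi_S(Q\mid\mathbf Y_n)\le O_n$.

**Part 3.** A likelihood ratio has expectation at most one, so the standard posterior is honest. It also satisfies

$$\mathbb E_P\,\pi(Q\mid\mathbf Y_n)\le\{1-\mathsf h^2(P,Q)/2\}^n.$$

It remains to show that $\mathsf h=\mathsf h(P,Q)\ge\delta/C$ for stable pairs separated by $\delta$.

In the notation of Appendix A.3, let $E_j=\mathbb E_Q\mathsf A_j^P=\nabla^je^{-\Delta}(0)$. Expanding $\mathsf A_j^P$ in terms of the tensors $\mathsf A_i^Q\otimes E_{j-i}$ and using (8) gives, for unit symmetric $B$,

$$\|\langle B,\mathsf A_j^P\rangle\|_{L^2(Q)}\le C\sum_{i=0}^j\|E_i\|.$$

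Apply the inequality $|\mathbb E_Pf-\mathbb E_Qf|\le\mathsf h\,(2\mathbb E_Pf^2+2\mathbb E_Qf^2)^{1/2}$ to these polynomials. It gives

$$\sum_{j=1}^k\|E_j\|\le C\mathsf h\Big(1+\sum_{j=1}^k\|E_j\|\Big).$$

If $\mathsf h$ is below a small constant, the sum is therefore at most $C\mathsf h$. The tensor $\Delta_k$ is a linear combination of nonempty products of $E_1,\dots,E_k$, so $\|\Delta_k\|\le C\mathsf h$ in that case. In either case $\mathsf h\ge\delta/C$. ∎
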